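# How Many Labels Does a CF-GKAT Proof Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus of Van Koevering, Silva, Zhang and Kappé derives every bisimilarity between CF-GKAT programs, using fresh labels for the states of both programs. We show how far this supply of labels can be reduced. Consider equivalent programs with k and k′ labels that have no free `goto` and halt only by `return` or failure. Their equivalence is derivable with k+k′+1 label names, whatever their size. If k, k′ ≥ 1, at most k+k′ labels need be bound at once. The latter bound is exact for every fixed set of indicator variables, given one primitive test and enough actions. In particular, no fixed nonempty finite label set makes the calculus complete for all finite action alphabets. For `goto`-free programs of the same kind, a one-variable fixpoint rule replaces all the contextual rules.

## 1 Introduction

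Compilers and decompilers routinely move jumps, inline their targets, or turn them into loops. CF-GKAT [2] models such transformations by extending Guarded Kleene Algebra with Tests (GKAT) [3] with non-local control flow and indicator variables. Van Koevering et al. [1] recently gave it a sound and complete calculus for bisimilarity. Its judgments E ⊢ e ≡ f ⊣ F carry *environments*, which bind labels to code.

Labels serve in this calculus both as jump targets and as the unknowns of recursive equations. The completeness proof binds a label for every reachable state, and then for every pair of states in a bisimulation, even if the programs contain no `goto`. This number grows with the programs and can be exponential in the number of indicator variables. The uniqueness rule has one premise per bound label, so the number of labels plays the role of the arity in the uniqueness scheme of GKAT [3,4].

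This raises three questions. (Q1) Can the number of labels be bounded independently of program size? (Q2) Does a one-variable fixpoint rule suffice for structured programs? (Q3) Is the calculus complete over a fixed finite label set?

Call a program *closed* if it has no free `goto`, and *whole* if control can never fall off its end or leave it by `break` or `continue`. A closed, well-nested program ending in `return` is an example. After an overview in Section 2, we prove the following.

1. Equivalent closed whole programs with k and k′ labels are provably equivalent using k+k′+1 label names (Q1). If k, k′ ≥ 1, no environment in the derivation needs more than k+k′ bindings (Theorem 6.2).
2. For whole `goto`-free programs, the non-contextual axioms and a one-variable rule in the style of Salomaa [5] are complete (Q2, Corollary 6.3).
3. For all k, k′ ≥ 1, any fixed indicator variables and any nonempty set of primitive tests, some pair of programs as in item 1 requires k+k′ simultaneous bindings (Theorem 7.4). The action alphabet depends on these parameters. This answers (Q3) negatively for every nonempty label set.

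The syntax in [1] is declared over a finite label set, while the proof there chooses fresh labels freely. Item 3 shows that this freedom is necessary. The proofs below have not been mechanized.

## 2 Overview

**Upper bound.** One spare label suffices to prove that the equations of an expression have at most one solution, because loops can be treated one at a time. The difficulty is to find a solution that gives bisimilar states the *same* term. The minimal automaton need not be the automaton of a `goto`-free expression, and we cannot afford to label its states.

We instead rebuild the expression so that all copies of one transition lie in a block that uses fewer transitions than the whole. By induction, these copies are provably equal. Their common value never hands control back, so it can be inlined inside loops. Doing so removes the transition and lets the induction apply again.

**Lower bound.** We build a behavior that alternates between *channels* and *gadgets*. Each gadget has a structured implementation, but loses it when a channel feeds its output back to its input. An implementation must therefore have jump targets in all channels or in all gadgets. A derivation cannot pass from one choice to the other without holding both at once.

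## 3 Semantics and Axioms

We recall what we need from [1]. Fix finite sets of tests T, actions Σ, variables Y and values I ≠ ∅, and a set 𝕃 of labels. Atoms α, β range over At = 2^T, and valuations π, σ, τ over I^Y. Expressions are

e, f ::= b | p | y←i | return | break | continue | goto ℓ | e +_b f | e;f | e◁f | e^(b).

A *state* is a pair (e,π). Its transition ∂(e,π)_α is either an action step (p,(e′,σ)) or one of the *continuations* ⊥, ret, (acc,σ), (brk,σ), (cont,σ), (jmp ℓ,σ). An action steps to 1, and compound expressions behave as follows.

- e +_b f branches on b.
- e;f passes to f when e accepts, and propagates other continuations.
- e◁f passes to f on acc or cont, turns brk into acc, and propagates the rest.
- e^(b) accepts if b is false, and otherwise behaves as e◁e^(b).

Failed assertions and silent divergence yield ⊥.

An *environment* E maps finitely many labels to expressions, their *bodies*. The *resolved* transition ∂↓E follows jumps to these labels, and yields ⊥ on an infinite chain of jumps. A program with k labels is represented by a *configuration* (E,e) with |dom E| = k. We write (E,e) ∼ (F,f) if the resolved states (e,π) and (f,π) are bisimilar for every π.

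**Definition 3.1.** An expression e is *whole* if no state reachable under ∂ from any (e,π) outputs acc, brk or cont. A configuration is whole if its expression and all its bodies are. It is *closed* if all its gotos are bound. The *width* of a derivation is the largest number of bindings in any of its environments.

**Positions.** Each action occurrence o in e has a *residual* res_e(o). It is 1 if e is that action. It is inherited unchanged from either operand of +_b, and from the right operand of ∘ ∈ {;, ◁}. For o in e,

res_{e∘f}(o) = res_e(o)∘f and res_{e^(b)}(o) = res_e(o)◁e^(b).

Let Der(e) be the set of residuals of e. A *position* (o,π) stands for the state (res_e(o),π). Every action step from (e,π) or from a position is performed by a definite occurrence, and leads to a position of that occurrence.

**Axioms.** Write e ≡_E f for E ⊢ e ≡ f ⊣ E, and e ≡ f when E is empty. Derivability is an equivalence relation on configurations. The *non-contextual* rules of [1, Fig. 6] concern empty environments and make ≡ a congruence. The other rules are these.

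- **C1.** If e ≡_E f, then e ≡_{E,ℓ=g} f.
- **C2.** If g ≡_E g′, then (E,ℓ=g) ⊢ e ≡ e ⊣ (E,ℓ=g′).
- **C3.** E,F ⊢ e ≡ e ⊣ E, if no goto in E or e targets dom F.
- **C4.** E ⊢ goto ℓ ≡ goto ℓ′ ⊣ E′, where E′ renames ℓ ∈ dom E to a fresh ℓ′.
- **C5.** e[E(ℓ)/goto ℓ] ≡_E e, if goto ℓ occurs in no loop of e and in no left operand of ; or ◁.
- **C6.** If ¬b;f;b ≡_E 0, then (E,ℓ = g +_b f;goto ℓ) ⊢ e ≡ e ⊣ (E,ℓ = b;g).
- **C7.** F ⊢ e ≡ e ⊣ E, if dom F = dom E, E is guarded, and goto ℓ ≡_F E(ℓ) for all ℓ ∈ dom E.
- **CG1–CG4.** The judgments g;e ≡ g;f, g◁e ≡ g◁f, g^(b) ≡ g^(b) and e +_b e′ ≡ f +_b f′, between E and F, follow from the judgments between E and F for all corresponding immediate subterms.

Here E is *guarded* if no state (E(ℓ),π) immediately outputs a jump into dom E.

We write ⨁ for guarded sums indexed by atoms, valuations, or both, and Y←σ for the complete assignment. Put sys(p,(f,σ)) = Y←σ;p;f. For the six kinds of continuation, in the order above, sys gives

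0, return, Y←σ, Y←σ;break, Y←σ;continue, Y←σ;goto ℓ.

We use soundness [1, Thm. 4.5], which says that derivable judgments imply ∼. We also use the fundamental theorem [1, Thm. 5.4], in the form

Y←π;e ≡ ⨁_α sys(∂(e,π)_α) and e ≡ ⨁_π Y←π;e. (FT)

Its derivation uses only non-contextual rules and introduces no labels.

The following derived laws of [1] are used silently. Sums can be compared summand by summand under their guards, and ; and ◁ distribute over them from the right. Complete assignments commute with atoms and actions, select the summands indexed by their valuation, and overwrite earlier assignments.

## 4 Unique Solutions

We first make environments guarded without adding labels. Put

nf_E(g) = ⨁_{α,π} sys(∂↓E(g,π)_α) and Ē(ℓ) = nf_E(E(ℓ)).

The environment Ē is guarded, and both operations preserve whole configurations.

**Lemma 4.1.** *The judgments g ≡_E nf_E(g) and E ⊢ g ≡ g ⊣ Ē have derivations that bind only labels in dom E.*

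*Proof.* The second judgment follows from the first by C5 and C7. For the first, we show

α;Y←π;g ≡_E α;sys(∂↓E(g,π)_α).

If the chain of jumps is finite, follow it using (FT) and C5.

Otherwise the chain visits some label ℓ infinitely often. Let the test d describe the pairs (β,σ) for which the chain from (E(ℓ),σ) under β visits ℓ infinitely often. After finitely many steps as above, it suffices to prove d;goto ℓ ≡_E 0.

For (β,σ) satisfying d, let ρ(β,σ) be the valuation at the first return to ℓ, and put r = ⨁_{(β,σ)∈d} Y←ρ(β,σ). The finite case, applied to E without ℓ, proves there that E(ℓ) equals E(ℓ) +_{¬d} r;goto ℓ. Also d;r;¬d ≡ 0 by (FT). Thus C2 and C6 let us rebind ℓ to ¬d;E(ℓ) while keeping any main expression. In the new environment C5 equates d;goto ℓ with 0. Transport both sides back to E. ∎

Fix a *spare label* m. From now on, the expressions and environments we name do not mention m, except in the next proof.

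A *tail context* is built from holes and expressions using C +_b C′ and g;C. It is *guarded* if every hole lies in a subcontext p;C. Tail contexts compose, and they preserve ≡_E by CG1 and CG4.

**Lemma 4.2 (One-variable rule).** *Let C be a guarded tail context. If g ≡_E C[g] and g′ ≡_E C[g′], then g ≡_E g′. The additional steps bind only labels in dom E ∪ {m}.*

*Proof.* Put F = (E,m=g) and G = (Ē, m = nf_E(C[goto m])). The environment G is guarded. By C1, C5 and Lemma 4.1, goto ℓ ≡_F G(ℓ) for ℓ ∈ dom E, and

goto m ≡_F g ≡_F C[g] ≡_F C[goto m] ≡_F G(m).

Now C3, C5 and C7 give E ⊢ g ≡ goto m ⊣ G. The same holds for g′. ∎

The conclusion does not mention m, so the same spare label serves for every application.

We will substitute terms for actions. Call t *final* if

t;g ≡ t, t◁g ≡ t and y←i;t ≡ t

for all g, y, i, by derivations binding only m. The terms 0, return and Y←π;goto ℓ are final.

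An *interpretation* ι of a finite alphabet W sends each letter either to an action, in which case the letter is *live*, or to a final term. For an expression e over W, write e^ι for the result of substitution. The only non-contextual axioms specific to actions are

(p;f)◁g ≡ p;(f◁g) and y←i;p ≡ p;y←i.

Both hold with a final term in place of p. Hence (FT) remains derivable after applying ι.

A finite set Q of states over W is *stable* if it is closed under live steps. Given a map s from Q to expressions, and a triple of *exits* a = (a_acc, a_brk, a_cont), translate transitions as follows.

- A step (w,(f,σ)) becomes Y←σ;ι(w);s(f,σ) if w is live, and ι(w) otherwise.
- A continuation (c,σ) with c ∈ {acc, brk, cont} becomes Y←σ;a_c.
- Any other continuation κ becomes sys(κ).

Write ⟦·⟧ for this translation. We call s a *solution in E* if s(q) ≡_E ⨁_α ⟦∂(q)_α⟧ for all q ∈ Q. The default exits are (1, break, continue). With these, (FT) shows that (f,π) ↦ Y←π;f^ι is a solution, the *canonical* one.

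**Lemma 4.3 (Uniqueness).** *Two solutions in E, with the same interpretation and exits, agree up to ≡_E. The additional steps bind only labels in dom E ∪ {m}.*

*Proof.* We prove the following by induction on e. For every stable Q ⊆ Der(e)×I^Y there are tail contexts C_q such that every solution s, with any exits a, satisfies s(q) ≡_E C_q[a].

For a letter, s(1,π) ≡_E Y←π;a_acc. Other primitives have no residuals. For a guarded choice, restrict s to the residuals of each operand.

For the remaining cases, define

start_s(f) = ⨁_{α,σ} ⟦∂(f,σ)_α⟧,

omitting the pairs whose transition is a live step out of Q. The index set does not depend on s. Translated transitions absorb preceding assignments, so every retained pair satisfies

α;Y←σ;start_s(f) ≡ α;⟦∂(f,σ)_α⟧. (1)

*Composition.* Let e = e₁∘e₂ and g = start_s(e₂). The induction hypothesis for e₂ handles its residuals, and expresses g as a tail context applied to a. For f ∈ Der(e₁), consider the map (f,π) ↦ s(f∘e₂,π), wherever defined. Its domain is stable. By (1), it is a solution with exits (g,a_brk,a_cont) if ∘ is sequencing, and with exits (g,a_acc,g) if ∘ is ◁. Apply the hypothesis for e₁ and compose contexts.

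*Loop.* Let e = e₁^(b) and g_s = start_s(e). By (1), the map (f,π) ↦ s(f◁e,π) is a solution with exits (g_s,a_acc,g_s). The hypothesis gives

s(q) ≡_E C′_q[g_s,a_acc,g_s] for all q ∈ Q. (2)

Substituting (2) into the definition of g_s yields g_s ≡_E C[g_s]. The context C is guarded and does not depend on s.

No state of Q outputs brk or cont. Hence s°(f,π) = Y←π;f^ι;a_acc is also a solution with exits a. Lemma 4.2 gives g_s ≡_E g_{s°}, and (2) gives s(q) ≡_E s°(q). The latter term has the required form.

For arbitrary stable Q, let e be a guarded choice among the expressions in Q. Two solutions agree on Q ∩ (Der(e)×I^Y), which contains all live successors. Their equations then make them agree on Q. ∎

## 5 Structured Charts

We turn to the existence of solutions.

**Definition 5.1.** A *chart* is a finite set S of letters with a partial map δ: S×At ⇀ S. An *implementation* consists of an expression P over an alphabet containing S, and a set A of its positions, such that:

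- the letters of the positions in A are exactly those of S;
- if a position in A has letter v and δ(v,α) = w, then its unresolved α-transition leads to a position in A with letter w.

A chart is *structured* if it has an implementation.

Deleting letters or edges preserves this property. The required transitions execute no goto and no letter outside S, so these may be replaced by 0 in P. We may also replace P by the loop P^(1).

The *support* of a subterm g of P is the set of letters of the A-positions inside g. Let x_g(α,σ) be the letter, if any, that P performs next when g accepts with valuation σ under α.

Consider a loop L in P with support U. Let h(α,σ) be the letter, if any, that (L,σ) performs under α. List from left to right the maximal subterms e₁,…,e_r of its body that are letters or loops, with supports U₁,…,U_r. The *level* of v ∈ U is the largest i with v ∈ U_i.

**Lemma 5.2.** *If v ∈ U_i and δ(v,α) = w, then at least one of the following holds:*

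*(a) w ∈ U_j for some j ≥ i;*

*(b) w ∈ U and w = h(α,σ) for some σ;*

*(c) w = x_L(α,σ) for some σ.*

*Proof.* Take an A-position in e_i with letter v, and run the residual of the body of L. Any action it performs lies in e_i or to its right, because no loop lies strictly between e_i and L. This gives (a). Otherwise the body ends with acc, cont or brk, since other continuations would propagate to P. Then either L restarts and performs the action, giving (b), or L accepts, giving (c). ∎

For the rest of this section, let S ⊆ W and let δ: S×At → W be total. Assume that deleting the edges that leave S gives a structured chart.

A *cover* is a finite set R of pairs (v,q), with v ∈ S and q a state over W, in which every letter of S occurs. For (v,q) ∈ R and every α, we require ∂(q)_α = (w,q′) with w = δ(v,α). If w ∈ S, this *successor* (w,q′) must lie in R.

A subset R₀ ⊆ R is a *block* if its letters lie in a proper subset U ⊊ S such that:

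- successors of R₀ with letter in U lie in R₀;
- successors of R₀ with the same letter in S∖U coincide.

**Lemma 5.3 (Isolation).** *If |S| = 1, there is a cover with one pair. If |S| ≥ 2, there are a cover and a letter z such that all pairs with letter z lie in one block.*

*Proof.* For S = {v}, take (v;⨁_α t_α)^(1), where t_α is 1 if δ(v,α) = v and the letter δ(v,α) otherwise. The residual of v, with any fixed valuation, gives the cover.

Let |S| ≥ 2, and take an implementation in which P is a `goto`-free loop over S. After each occurrence of v, insert a sum that performs δ(v,α) if it lies outside S, and does nothing otherwise. Every A-position with letter v now performs δ(v,α) next. We call this letter *due*.

Choose an innermost loop L with support S, and use the notation of Lemma 5.2. Every U_i is a proper subset of S. Write x_i for x_{e_i}, and extend x_i, x_L and h arbitrarily to total maps into W.

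*Step 1: keep control inside U_i for as long as possible.* For v ∈ U_i, choose an A-position (o,π) in e_i with letter v, and put

K_{i,v} = Y←π;v;res_{e_i}(o).

After v, and until it performs a letter outside S, this term runs through A-positions of e_i. At each step it either performs the due letter, which then lies in U_i or outside S, or accepts with a valuation σ such that x_i(α,σ) is due.

Let b_i be the test "x_i(α,σ) ∈ U_i", and put

K′_{i,v} = K_{i,v}; (⨁_{(α,σ)∈b_i} K_{i,x_i(α,σ)})^(b_i).

This term obeys the same description of a step, but accepts only when the due letter lies outside U_i.

*Step 2: give each letter a single point of re-entry.* Put B_w = w for w ∉ S. For i = r,…,1, define B_v = K′_{i,v};J_i for each v of level i. Here J_i is a sum over (α,σ). With w = x_i(α,σ), its summand is the first applicable term among:

- B_w, if w ∉ S or w has level greater than i;
- Y←τ;continue, if w = h(α,τ) for some τ;
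- Y←τ;break, if w = x_L(α,τ) for some τ;
- 0.

Define two loops,

L₁ = (⨁_{α,τ} B_{h(α,τ)})^(1) and L₂ = (⨁_{α,τ} (B_{x_L(α,τ)}◁L₁))^(1).

For v ∈ S, the term B_v starts with a complete assignment followed by v. Its first step (v,(f_v,π_v)) is therefore the same for all atoms and valuations. Put

q_v = ((f_v◁L₁)◁L₂, π_v).

*Step 3: the cover.* Let R_i be the least set that contains (v,q_v) for all v of level i and is closed under successors with letter in U_i. It is finite. Its expressions have the form ((f;J_i)◁L₁)◁L₂, where f is reached by running some K′_{i,v}.

Let w be due at such a state. If w ∈ U_i, then f performs it. If w ∉ S, then f or J_i performs it.

If w ∈ S∖U_i, then f accepts, and by Lemma 5.2 one of the first three clauses for J_i applies. Control reaches B_w directly, by restarting L₁, or by restarting L₂. In all three cases the successor is exactly (w,q_w).

Thus the union of the R_i is a cover, and each R_i is a block. Take z of least level i. For j < i the set R_j is empty, and for j > i we have z ∉ U_j. So all pairs with letter z lie in R_i. ∎

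**Theorem 5.4 (Solvability).** *Let δ be as above and p: S → Σ. Every assignment θ of final terms to W∖S extends to an assignment of final terms to W such that*

θ(v) ≡ p(v);⨁_α θ(δ(v,α)) for all v ∈ S. (3)

*The derivations bind only m.*

*Proof.* We induct on |S|, the empty case being trivial. Take the cover R of Lemma 5.3. Interpret the letters of S by p and the others by θ. Let s be the canonical solution on the states of R, and put val(v,q) = p(v);s(q).

No state of R outputs a continuation. Hence q ↦ s(q);g and q ↦ s(q)◁g are solutions too, and Lemma 4.3 equates them with s. As s(q) starts with a complete assignment, every val(v,q) is final.

*Claim.* Let R₀ ⊆ R have its letters in U ⊊ S, and contain all its successors with letter in U. Suppose its successors with the same letter in S∖U have provably equal values. Then pairs of R₀ with the same letter have provably equal values.

To prove this, assign to each w ∈ S∖U that common value, or 0 if there is no such successor. Keep θ outside S. By induction, this assignment extends to θ₀ satisfying (3) on U.

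Now interpret U by p and every other letter by θ₀. The states of R₀ form a stable set, on which s is still a solution. So is

s′(q) = ⨁_α θ₀(δ(v,α)), for (v,q) ∈ R₀.

This is well defined because q determines the letters δ(v,α). By Lemma 4.3,

val(v,q) ≡ p(v);s′(q) ≡ θ₀(v),

which proves the claim.

There is consequently a letter z whose pairs all have equal values. For |S| = 1 this is immediate, and otherwise we apply the claim to the block of Lemma 5.3.

Apply the claim again, to U = S∖{z} and all pairs with letter in U. Now val(v,q) depends, up to ≡, only on v. Take it as θ(v). The equations for s give (3). ∎

## 6 Completeness

Fix a guarded environment H and finitely many expressions, including its bodies. Let Q be the finite set of states reachable from them, starting at any valuation. Write [q] for the bisimilarity class of q under ∂↓H.

The *move* mv(B,α) of a class B is (α,κ) if B outputs κ under α. It is (α,p,B′) if B performs p and enters B′. An *entry* is a move of the form mv([H(ℓ),π],α). For each entry w, choose such ℓ and π and put

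j(w) = Y←π;goto ℓ.

If the unresolved α-transition of q is a bound jump, then mv([q],α) is an entry.

**Proposition 6.1.** *Let (E,e) ∼ (F,f) be whole, possibly with free labels. Suppose dom E = dom F and (E,goto ℓ) ∼ (F,goto ℓ) for every ℓ ∈ dom E. Then E ⊢ e ≡ f ⊣ F has a derivation that introduces only the label m and binds only labels in dom E ∪ {m}.*

*Proof.* First let E = F = H. By Lemma 4.1 we may assume that H is guarded. Form Q from e, f and the bodies. Let W be the set of moves, and S the set of action moves that are not entries. Put δ((α,p,B),β) = mv(B,β).

The chart on S is structured. Take a guarded choice among e, f and the bodies. Replace each occurrence o of an action p by the sum over (α,π) of the letters (α,p,[res(o),π]), using 0 where this is not a member of S. Let A consist of these new occurrences, each with its valuation π, for which (res(o),π) ∈ Q. A move in S is always made without jumping, so both conditions of Definition 5.1 hold.

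Put θ(w) = j(w) for entries, and θ(α,κ) = sys(κ) for the other output moves. These terms are final, by wholeness. Extend θ to S using Theorem 5.4, and define

θ_B = ⨁_α θ(mv(B,α)),

η(α,p,B) = p;θ_B and η(α,κ) = sys(κ),

G(ℓ) = ⨁_{α,π} η(mv([H(ℓ),π],α)) for ℓ ∈ dom H.

Every η(w) absorbs preceding assignments. So C5 gives

α;Y←π;goto ℓ ≡_G α;η(mv([H(ℓ),π],α)). (4)

By (3) and (4), α;θ(w) ≡_G α;η(w) for every move w with atom α. Hence q ↦ θ_{[q]} is a solution on Q in G, where (4) accounts for bound jumps. Lemma 4.3 compares it with the canonical solution:

Y←π;g ≡_G θ_{[g,π]} for all (g,π) ∈ Q.

This gives e ≡_G f and, with (4), goto ℓ ≡_G H(ℓ) for every ℓ ∈ dom H. Rule C7 transports both e and f from G to H.

In general, assume F guarded by Lemma 4.1. Every expression behaves alike in E and F, because the runs coincide until the first bound jump and are bisimilar afterwards. The first case therefore gives e ≡_E f and goto ℓ ≡_E F(ℓ). Apply C7. ∎

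**Theorem 6.2 (Completeness with few labels).** *Let (E,e) ∼ (F,f) be closed whole configurations over 𝕃, with k and k′ labels. If |𝕃| ≥ k+k′+1, then E ⊢ e ≡ f ⊣ F is derivable over 𝕃. If also k, k′ ≥ 1, the derivation can have width at most k+k′.*

*Proof.* If one environment is empty, use C3 and Proposition 6.1. Assume k, k′ ≥ 1. By Lemma 4.1, make E and F guarded and replace e and f by their normal forms.

*Making the domains disjoint.* If ℓ is bound on both sides, two labels ℓ′ and m are unused. Write g′ for g with goto ℓ changed to goto ℓ′. For whole g, Proposition 6.1 equates g and g′ in the environment (ℓ′ = goto ℓ), with width two.

Add this binding to E by C3, and weaken these equalities by C1. Rule C7 then rebinds each n ∈ dom E to E(n)′, and ℓ′ to E(ℓ)′. Replace e by e′ and drop ℓ by C3. This takes width k+1. Repeat until the domains are disjoint.

*Inserting jumps.* Form the moves of H = E∪F, including e and f among the expressions. Choose jumps j_E for the entries of E, and j_F for those of F. Let j be j_E where that is defined, and j_F elsewhere.

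For one of these partial maps u, let g^u insert a sum after each action occurrence o. Its (α,π)-summand is u(mv([res(o),π],α)) if this is defined, and 1 otherwise. Put

E₁(ℓ) = E(ℓ)^{j_E}, F₁(ℓ) = F(ℓ)^{j_F}, F₂(ℓ) = F(ℓ)^j.

Define E₂(ℓ) as a sum over (α,π). Its summand is j_F(w) if w = mv([E(ℓ),π],α) is an entry of F, and E(ℓ)^j otherwise.

These bodies, and the terms e^{j_E}, f^j and f^{j_F}, are whole. They never execute an original goto. Before the first action this follows from guardedness and normal form. After an action, an inserted jump comes first. Each inserted jump leads to a body that makes the move it replaces. We obtain three semantic facts.

1. Passing from (E,e) to (E₁,e^{j_E}), or from (F,f) to (F₁,f^{j_F}), preserves the behavior of the expression and of every label.
2. In the environment F₂, with dom E free, e^{j_E} is equivalent to f^j, and E₁(ℓ) to E₂(ℓ). In each pair, both terms follow the same class until, after at least one action, the next move is an entry w of E. Both then exit by j_E(w).
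3. In the environment E₂, with dom F free, f^j is equivalent to f^{j_F}, and F₂(ℓ) to F₁(ℓ). The reason is the same. At an entry shared by both sides, E₂ forwards j_E(w) to j_F(w).

Proposition 6.1 derives these equivalences with width at most max(k,k′)+1 ≤ k+k′. Now consider the chain

(E,e), (E₁,e^{j_E}), (E₁∪F₂,e^{j_E}), (E₂∪F₂,f^j), (E₂∪F₁,f^{j_F}), (F₁,f^{j_F}), (F,f).

Its first and last steps use fact 1. Its second and fifth use C3. Its two middle steps weaken facts 2 and 3 by C1 and replace bodies one at a time by C2. ∎

**Corollary 6.3.** *For bisimilarity of whole `goto`-free expressions, the non-contextual rules are complete together with the following rule, for guarded tail contexts C: from g ≡ C[g] and g′ ≡ C[g′], infer g ≡ g′.*

*Proof.* With H empty, the proof of Proposition 6.1 needs contextual rules only through Lemma 4.2. ∎

**Corollary 6.4.** *For arbitrary equivalent configurations with k and k′ labels, it suffices that 𝕃 contain k+k′+4 labels besides those occurring free. For bisimilar GKAT expressions, two labels suffice.*

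*Proof.* Proposition 6.1 uses wholeness only to make sys(κ) final. Without it, add three unused labels ℓ_acc, ℓ_brk and ℓ_cont to G and H, bound to 1, break and continue. For an output (c,σ) of these kinds, use the final term Y←σ;goto ℓ_c in θ. By C5 the proof goes through, and C3 removes the extra labels from H at the end.

As in Theorem 6.2, rename every bound label that occurs in the other configuration. While such a clash remains, five labels are unused, which is enough. Then pass to E∪F by C3 and apply the extended proposition. GKAT expressions need only ℓ_acc and m. ∎

## 7 The Lower Bound

Assume T ≠ ∅, and put N = |At|·|I^Y|.

### 7.1 A Gadget That Cannot Be Closed

A chart is *dense* if it is partitioned into 3N+1 *clusters*, each with a *root*, such that every letter is reachable from its root within its cluster, and every cluster has an edge to every root.

**Lemma 7.1.** *No dense chart is structured.*

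*Proof.* Suppose there is an implementation, with P a loop. Choose an innermost loop L whose support U contains more than N roots. The ranges X of x_L and Z of h each have at most N elements.

Some root in U has a cluster that avoids X. By Lemma 5.2, all successors of U lie in U∪X. So U contains that cluster, then every root outside X, and then every cluster avoiding X.

At least N+1 clusters avoid X∪Z. Their roots lie on a closed walk inside those clusters. Let i be the greatest level of a letter on the walk. Only case (a) of Lemma 5.2 can apply along the walk, so all its letters lie in U_i. Thus e_i is a loop inside L whose support contains more than N roots, a contradiction. ∎

A *path to y* is a nonempty sequence of new letters, each with one edge, on any atom, leading to the next letter and finally to y. To *subdivide* y is to add such a path and redirect all old edges into y to its start. This preserves strong connectivity. It also preserves density: the path joins the cluster of y, and its start becomes the root if y was one.

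**Lemma 7.2.** *There is a structured chart D with a letter y such that:*

*(i) every letter can reach an undefined edge;*

*(ii) adding any path to y, and directing all undefined edges of D to its start, gives a chart that is not structured.*

*Proof.* Start with a strongly connected dense chart. For example, let each cluster be a chain of 3N+1 letters along one atom, whose i-th letter has an edge to the i-th root on another atom.

Process the original letters in turn, maintaining a set V that induces a structured chart. Initially V is empty. To process y, look for a subdivision of y such that V, the new path and y together induce a structured chart. If there is one, perform it and add those letters to V.

By Lemma 7.1, this fails at some y. Let D be the chart induced on V∪{y}, with the edges into y deleted.

To see that D is structured, take an implementation (P,A) of V. For v ∈ V, put K_v = Y←π;v;res_P(o), for some A-position (o,π) with letter v. Add to P the branch y;⨁_α K_{δ(y,α)}, with 0 for undefined edges. Add to A a position of this y and all positions reached from it along δ.

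For (i), every letter has a nonempty walk to y in the surrounding chart, and this walk uses an edge missing from D. For (ii), the resulting chart contains one of the subdivisions that failed. ∎

### 7.2 Two Programs

A *selector* for a finite set of targets is a finite tree of fresh letters with one outgoing edge per atom. Its final edges lead to targets, and every target is reached.

Let Λ and Λ′ be sets of k and k′ labels. We define a total chart M from the following disjoint parts.

- For each (ℓ,α,π) ∈ Λ×At×I^Y, there is a *channel*. It is a selector for the roots of all gadgets.
- For each (ℓ,α,π) ∈ Λ′×At×I^Y, there is a *gadget*. It consists of a copy of D, an *entry selector* for all letters of that copy, and an *exit selector* for the roots of all channels. The undefined edges of the copy lead to the root of the exit selector. The root of the gadget is that of its entry selector.

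We arrange that the root of the part indexed by (ℓ,α,π) is entered only by α-edges. Sufficiently deep complete trees allow this, since |At| ≥ 2.

By Lemma 7.2(i), M is strongly connected. Take its letters as the actions Σ. We view M as a transition system in which the state v, under α, performs δ(v,α) and enters the state of that name.

Every part of M can be written as code. Selectors become actions followed by nested sums. For D, take a `goto`-free implementation that is a loop, and insert after each letter a sum that runs the exit selector on undefined edges. Enter this code at v by Y←π;v;res(o), as before.

The configuration (E,e) labels the channels. In a gadget, an edge to channel (ℓ,α,π) becomes Y←π;goto ℓ. In a channel, edges to gadgets are replaced by the code of those gadgets. The body E(ℓ) is the sum over (α,π) of the code of channel (ℓ,α,π).

Symmetrically, (F,f) labels the gadgets and inlines the channels. Let e and f be the respective codes of one fixed gadget. Both perform its root and continue as M. They are therefore equivalent, closed and whole.

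To present (E,e) as program text, write

e; label ℓ₁; E(ℓ₁); …; label ℓ_k; E(ℓ_k); return,

and likewise for (F,f). This preserves the behavior of the main expression and of every label, which is all that the following argument uses.

### 7.3 The Invariant

For an environment G, let Ent(G) be the set of actions that some resolved state (goto ℓ,π), with ℓ ∈ dom G, performs first under some atom. Then

|Ent(G)| ≤ N·|dom G|. (5)

Say that (G,g) *exhibits M* if some state reachable from some (g,π) under ∂↓G is bisimilar to a state of M.

**Lemma 7.3.** *If (G,g) exhibits M, then Ent(G) meets every channel or meets every gadget. Moreover, some run of (G,g) executes a bound jump and afterwards reaches a state bisimilar to a state of M.*

*Proof.* Let P be a guarded choice among g and the bodies of G. Let A consist of the positions reachable from g under ∂↓G that are bisimilar to the state of M named by their letter. By strong connectivity, every letter of M occurs in A.

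From an A-position with letter v, the resolved α-transition reaches an A-position with letter δ(v,α). If this transition involves a jump, then δ(v,α) ∈ Ent(G). So M induces a structured chart on the complement of Ent(G).

Any channel and any gadget together contain a chart as in Lemma 7.2(ii). Its path runs through the exit selector, the channel and the entry selector to y. Hence they cannot both avoid Ent(G), which proves the first assertion.

If none of the transitions from A involved a jump, M itself would be structured. This proves the second. ∎

**Theorem 7.4 (Lower bound).** *Fix T ≠ ∅, Y, I and k, k′ ≥ 1. Over a suitable finite action alphabet, there are equivalent closed whole programs with k and k′ labels such that every derivation of their equivalence has width at least k+k′. This holds even if 𝕃 is infinite.*

*Proof.* Suppose the programs of Section 7.2 have a derivation of smaller width. There are (k+k′)N disjoint channels and gadgets. By (5), no environment G in the derivation has Ent(G) meeting them all.

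So whenever (G,g) exhibits M, exactly one alternative of Lemma 7.3 holds. Call it the *type* of G. By soundness, one side of a derivable judgment exhibits M exactly when the other does. We show by induction on the derivation that in this case both environments have the same type.

- If the environments are identical, there is nothing to prove. This covers reflexivity, the non-contextual rules, C1 and C5.
- Symmetry and transitivity follow from the induction hypothesis and soundness.
- Rules C2, C6 and C7 allow any main expression. Soundness for goto ℓ shows that they preserve Ent. The renaming C4 also preserves Ent.
- For C3, the set Ent of the smaller environment is contained in that of the larger. The larger therefore has the type of the smaller.
- For CG1–CG4, take the run given by Lemma 7.3 on the left side. Its first bound jump is executed inside an immediate subterm g₀. Start g₀ by itself, with the valuation at which the run last entered it. It can execute the same jump under the same atom, after which the two runs coincide. So the premise for g₀ exhibits M. That premise has the same two environments, and the induction hypothesis applies.

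But Ent(E) is the set of channel roots, and Ent(F) is the set of gadget roots. Their types differ, a contradiction. ∎

The proof never examines how a judgment with identical environments was obtained. The bound therefore persists if all valid judgments e ≡_G f are added as axioms.

**Corollary 7.5.** *Fix T ≠ ∅, Y, I and a nonempty finite set 𝕃. For some finite action alphabet, there are equivalent closed whole programs over 𝕃 whose equivalence is not derivable over 𝕃.*

*Proof.* Take k = |𝕃| and k′ = 1. The construction allows Λ and Λ′ to overlap. ∎

## 8 Related Work

**Completeness for GKAT.** The closest work is [1], whose calculus, soundness theorem and fundamental theorem we use. Its completeness proof, like those for GKAT [3,4], uses recursive systems whose size grows with the programs. Kappé, Schmid and Silva [9] obtained completeness with a one-variable rule for skip-free GKAT, and Kappé and Schmid [10] generalized the method. Corollary 6.3 allows skips, `break`, `continue`, `return` and indicator variables, provided the programs are whole. Its derivations use non-local control flow, so it does not settle completeness of the original GKAT axioms, a question pursued in [11].

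**Solving Recursive Equations.** Comparing two expressions through a common system of equations goes back to Salomaa [5] and Milner [6]. Grabmayer and Fokkink [7] separate uniqueness of solutions for structured graphs from solvability of the bisimulation collapse, and Lemma 4.3 follows their pattern for uniqueness. In their setting the collapse remains structured. Grabmayer [8] treats a setting where it does not, using nearly collapsed graphs. Theorem 5.4 instead reduces the number of letters by inlining final terms.

**Limits of Structured Control.** Inexpressibility results like Lemma 7.1 are due to Kosaraju [12], Kozen and Tseng [13], and ten Cate and Kappé [14]. We include a direct proof because we need a version that survives subdivision. Its counting argument is in the style of lower bounds for directed tree-width [15]. The choice between channels and gadgets adapts a standard obstruction in combinatorial reconfiguration (see [16] for the framework). To move between the two sides of a complete bipartite graph by adding and removing vertices of a vertex cover, one must hold both sides at once.

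## 9 Conclusion and Future Work

For closed whole programs with k, k′ ≥ 1 labels, the worst-case width of a CF-GKAT derivation is exactly k+k′, given a primitive test and enough actions. Loops, nesting and indicator variables do not increase it.

The number of label *names* needed is either k+k′ or k+k′+1, and we have not determined which. The lower bound keeps Y and I fixed, so it leaves open the trade-off between labels and fresh indicator variables. We have also not bounded the length of our derivations, and it would be useful to know whether small width forces long proofs.
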